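\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Orc}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathsf{err}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\cloud}{\mathsf{cloud}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Instance-Optimal Private Query Release:\\ The Price of an Optimization Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

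\begin{document}
\maketitle

\begin{abstract}
A private mechanism for linear queries is instance-optimal if it competes, workload by workload, with the best private mechanism designed for that workload. Under approximate and concentrated differential privacy, the general-purpose mechanisms of this kind enumerate the data universe $\X$, which is typically exponentially large. We ask which guarantees survive when $\X$ is available only through a linear optimization oracle.

We first show that polylogarithmic competitiveness survives. We give an $(\eps,\delta)$-private mechanism that makes $O(N\log N)$ oracle calls on $N$ records. On every workload of $k$ queries, its root mean squared error is within a factor $O(\log k\sqrt{\log|\X|\log(1/\delta)})$ of the optimum.

Our main result is that a power of $\log|\X|$ is unavoidable. We construct workloads of $k$ statistical queries, with $\log|\X|=O(k)$, that can be answered to any constant accuracy from $O(\log k/\eps)$ records under pure privacy. Every approximately private mechanism that makes $Q$ oracle calls needs $\Omega(\sqrt{k/\log(kQ)}/\eps)$ records on one of them. For polynomial $Q$ this is an exponential separation. It is also the largest possible up to logarithmic factors, since independent Gaussian noise nearly matches it. The proof combines fingerprinting with the idea, used by Dughmi and Pour for semi-supervised learning, of hiding a random vector from an oracle behind a statistically trivial class.
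\end{abstract}

\section{Introduction}

In private query release, also known as private mean estimation, each of $n$ individuals holds a record from a universe $\X$. We must estimate the averages of $k$ given functions of a record, subject to differential privacy \cite{DMNS06}. The worst case is well understood. For bounded queries, constant mean squared error and constant $\eps$, about $\sqrt{\min\{k,\log|\X|\}}$ records are necessary and sufficient \cite{NTZ13,BUV14}. Particular workloads can be far easier, and a worst-case bound does not distinguish them from the hard ones.

\emph{Instance-optimal} query release, initiated by Hardt and Talwar \cite{HT10}, asks for one mechanism that nearly matches the best mechanism for each workload. Nikolov, Talwar and Zhang \cite{NTZ13} and Nikolov \cite{Nik15} achieve this under approximate privacy at every sample size, up to factors polylogarithmic in $|\X|$ and the other parameters. B\l{}asiok, Bun, Nikolov and Steinke \cite{BBNS19} remove the dependence on $|\X|$ for concentrated privacy and constant accuracy. These mechanisms compute an enclosing ellipsoid or a cover of the universe, and take time polynomial in $|\X|$. That is exponential in the length of a record.

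A standard way to avoid enumerating $\X$ is to assume an \emph{optimization oracle}, which returns a record maximizing a weighted sum of the queries \cite{GGHRW14,DNT15,VTBSW20}. This is the counterpart of an agnostic ERM oracle in learning. It suffices for the worst-case rate, because the projection mechanism can be run with it \cite{NTZ13,DNT15}. Neel, Roth and Wu \cite{NRW19} ask in general whether private tasks can be made oracle-efficient. We study the instance-by-instance form of this question, which to our knowledge has been open.

\begin{question}
Can a mechanism with polynomially many oracle calls be competitive on every workload, up to factors polylogarithmic in $|\X|$?
\end{question}

At constant accuracy such a guarantee says little, since $\sqrt{\log|\X|}$ records already suffice for every bounded workload. In that regime the benefit of adapting to the workload lies in removing this factor, as in \cite{BBNS19}.

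\begin{question}
Can an oracle-efficient mechanism avoid a polynomial loss in $\log|\X|$? In particular, can it always beat the worst-case sample complexity on workloads that are much easier than the worst case?
\end{question}

\subsection{Results and Techniques}

The answer to the first question is yes, and the answer to the second is no.

\paragraph{A competitive oracle-efficient mechanism.}
Theorem~\ref{thm:upper} gives a mechanism whose error is within $O(\log k\sqrt{\log|\X|\log(1/\delta)})$ of the optimum. It replaces the enclosing ellipsoid with a greedy Gram--Schmidt process, whose pivots are found by calling the oracle in random directions. Long pivots prove that every private mechanism has large error. Short pivots prove that the rest of the workload has small Gaussian width, so that little noise is needed.

\paragraph{An exponential separation.}
Theorem~\ref{thm:lower} gives workloads on which $O(\log k)$ records suffice, while every efficient oracle mechanism needs $\Omega(\sqrt{k/\log k})$. The upper bound holds under pure privacy and the lower bound under approximate privacy. The mechanism may use unlimited computation, and its oracle calls may depend arbitrarily on the raw data.

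We start from an idea of Dughmi and Pour \cite{DP26}. They observe that the class of nearly constant, or \emph{lopsided}, labelings is trivial to learn under the uniform distribution, and yet on any fixed ERM query it almost always does as well as a random labeling. A random hypothesis added to this class is therefore easy to learn if known, and invisible to an oracle learner. In our setting the dataset hands the hidden vectors to the mechanism, so they cannot be kept from it. We show instead that a record becomes invisible \emph{as soon as it is removed from the dataset}. This is what a fingerprinting attack needs in order to be sound.

\paragraph{What is tight, and what is not.}
At constant accuracy, our lower bound matches the Gaussian and projection mechanisms up to logarithmic factors. There, the price of the oracle is a factor of $\sqrt{\log|\X|}$ in sample size, ignoring factors logarithmic in $k$ and $1/\delta$. Over all accuracies, we only place the price between $\sqrt{\log|\X|}$ and $\log|\X|$, and we leave its exact exponent open.

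\subsection{Related Work}

\paragraph{Instance-optimal query release.}
The geometric approach is developed in \cite{HT10,BDKT12,NTZ13,Nik15,BBNS19,ENU20}. The pure-privacy mechanisms of \cite{HT10,BDKT12} are based on sampling from convex bodies, and they compete with the pure-privacy optimum on large datasets. Nikolov and Tang \cite{NT24} optimize Gaussian noise using quadratic maximization over the universe, a stronger primitive than ours. Our mechanism keeps the architecture of \cite{NTZ13}: a dyadic decomposition, Gaussian noise, and a projection. The new part is how the decomposition is found. The pivoting rule is a weak greedy algorithm in the sense of \cite{BCDDPW11}, and Lemma~\ref{lem:pivots} is a variant of the reconstruction bounds of \cite{MN12,NTZ13}.

\paragraph{Lower bounds for privacy.}
Fingerprinting lower bounds originate in \cite{BUV14}. We use the correlation attack of \cite{DSSUV15} with the uniform prior, as in \cite{BSU17}. These arguments, and their geometric extensions \cite{LT25}, show that a workload is hard for all mechanisms. Our workloads are easy, and the attack succeeds only because of the limit on oracle calls. Cryptographic lower bounds such as \cite{Ull13} concern running time in the absence of an oracle.

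\paragraph{Hiding vectors from an oracle.}
Hiding a random spike behind a ball is a classical way to show that the diameter of a convex body is hard to approximate \cite{BGKKLS01}. We take from \cite{DP26} the use of a lopsided class to separate oracle-efficient from instance-optimal sample complexity, and the treatment of adaptive calls. Okoroafor \cite{Oko26} hides planted auditors from an ERM oracle in multicalibration. Neykov \cite{Ney25} gives conditional hardness for non-private minimax estimation over a convex body. None of these works concerns privacy.

\section{Preliminaries}

{\bf Notation.} We write $\|\cdot\|$ for the Euclidean norm and $t_+$ for $\max\{t,0\}$. Logarithms are natural. For a finite $T\subset\R^k$, let $h(T,v)=\max_{x\in T}\ip{v}{x}$. The map $\clip$ truncates every coordinate to $[-1,1]$. Throughout, $\eps\in(0,1)$ and
\[
r=\lfloor 1/\eps\rfloor,\qquad\text{so that}\qquad \tfrac{1}{2\eps}\le r\le\tfrac1\eps .
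\]

We identify a record with its vector of answers to the $k$ queries. A \emph{workload} is thus a finite nonempty set $\X\subset\R^k$. It consists of \emph{statistical queries} if $\X\subseteq[-1,1]^k$. A dataset is a sequence $D\in\X^n$, and $\mu(D)$ is its mean. A mechanism $\M$ is \emph{$(\eps,\delta)$-private} on $\X$ if
\[
\PP[\M(D)\in E]\le e^\eps\,\PP[\M(D')\in E]+\delta
\]
for all events $E$ and all $D,D'\in\X^n$ that differ in one entry.

We use two standard facts. First, suppose $D,D'$ differ in at most $r$ entries and $\varphi$ takes values in $[0,H]$. Iterating the definition and integrating over level sets gives
\begin{equation}\label{eq:group}
\E\,\varphi(\M(D))\le e\,\E\,\varphi(\M(D'))+e\,r\delta H .
\end{equation}
Second, suppose that changing one entry moves a vector-valued statistic by at most $\Delta$ in Euclidean norm. Adding independent Gaussian noise of standard deviation $2\Delta\sqrt{\log(2/\delta)}/\eps$ to each coordinate is then $(\eps,\delta)$-private \cite[Theorem~A.1]{DR14}.

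\subsection{Competitive Oracle Mechanisms}

\begin{definition}[Error]
The error of $\M$ on $\X$ with $n$ records is
\[
\err(\M,\X,n)=\max_{D\in\X^n}\Big(\tfrac1k\,\E\|\M(D)-\mu(D)\|^2\Big)^{1/2}.
\]
We write $\opt_{\eps,\delta}(\X,n)$ for its infimum over all mechanisms that are $(\eps,\delta)$-private on $\X$.
\end{definition}

\begin{definition}[Optimization oracle]
An optimization oracle for $\X$ is a function $\Orc:\R^k\to\X$ with $\ip{v}{\Orc(v)}=h(\X,v)$ for all $v$.
\end{definition}

An \emph{oracle mechanism} receives $k,\eps,\delta$, an upper bound $U\ge|\X|$, and the dataset. It learns anything else about $\X$ through adaptive oracle calls. Only its output must be private, and only for each fixed workload and oracle. It is \emph{efficient} if the number of calls is polynomial in $k$, $\log U$ and the number of records.

\begin{definition}[Competitiveness]
For $a\ge1$ and an integer $b\ge1$, an $(\eps,\delta)$-private oracle mechanism $\M$ is \emph{$(a,b)$-competitive} if
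\[
\err(\M,\X,bn)\le a\cdot\opt_{\eps,\delta}(\X,n)
\]
for every workload $\X\subset\R^k$ with $|\X|\le U$, every oracle for it, and every $n\ge1/\eps$.
\end{definition}

\section{An Oracle Suffices for Polylogarithmic Competitiveness}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $0<\delta\le\eps/30$. On $N\ge1/\eps$ records, Algorithm~1 is $(\eps,\delta)$-private, makes $O(N\log N)$ oracle calls, and performs $\mathrm{poly}(k,N)$ other operations. For every workload $\X$, every oracle for it, and every $n$ with $1/\eps\le n\le N$,
\[
\err(\M,\X,N)\le C\log(2k)\sqrt{\log(2U)\log(1/\delta)}\cdot\sqrt{\frac nN}\cdot\opt_{\eps,\delta}(\X,n),
\]
where $C$ is an absolute constant. If $n\ge k/\eps$, the factor $\sqrt{n/N}$ can be replaced by $n/N$.
\end{theorem}

Taking $n=N$ gives the ratio stated in the introduction. The theorem also shows that the mechanism is $(1,b)$-competitive with $b=O(\log^2(2k)\log(2U)\log(1/\delta))$.

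Here is the idea of the proof. We repeatedly look for a record far from the affine span of the records found so far. Finding the farthest one is a quadratic problem, which the oracle does not solve. A call in a Gaussian direction, however, finds a record whose distance is at least the Gaussian width of the residual workload divided by $O(\sqrt{\log U})$. The width bounds both the sensitivity of the residual mean and the error of projecting it. The error of our mechanism is therefore controlled by the distances of the pivots, and the same distances bound the optimal error from below.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1. Mechanism $\M$ on a dataset $D$ of $N$ records:}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Let $m=\min\{\lfloor N/r\rfloor,2k\}$, $\ell=\lfloor\log_2m\rfloor$, $L=\sqrt{2\log(20U)}$ and $\kappa=\frac4\eps\sqrt{(\ell+1)\log(2/\delta)}$. Let $x_0=\Orc(0)$.
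\item For $j=1,\dots,m$, let $P_j$ be the orthogonal projection onto $\{x_i-x_0:i<j\}^\perp$. Call $\Orc(P_jg)$ and $\Orc(-P_jg)$ for $\lceil30\log N\rceil$ fresh vectors $g\sim\mathcal N(0,I_k)$. Let $x_j$ be an answer that maximizes $\|P_j(x_j-x_0)\|$, and let $\rho_j=\min_{i\le j}\|P_i(x_i-x_0)\|$.
\item Let $\Pi_t=P_{2^t}-P_{2^{t+1}}$ for $0\le t<\ell$, and $\Pi_\ell=P_{2^\ell}$. Let $R_t=6L\rho_{2^t}$ for $0\le t\le\ell$.
\item For each $t$ and each record $x$ of $D$, scale $\Pi_t(x-x_0)$ down to norm $R_t$ if it is longer. Let $\mu_t$ be the mean of the resulting vectors. Draw a fresh $g\sim\mathcal N(0,I_k)$ and let $y_t=\mu_t+\frac{\kappa R_t}{N}\Pi_tg$.
\item Run $N$ Frank--Wolfe steps, starting at $0$, to minimize $\|u-y_\ell\|^2$ over $K=\mathrm{conv}\{\Pi_\ell(x-x_0):x\in\X\}$. Call the result $\hat u$.
\item Return $x_0+\sum_{t<\ell}y_t+\hat u$.
\end{enumerate}
\end{minipage}}
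\end{figure}

\subsection{Formal Proof of Theorem~\ref{thm:upper}}

Let $V=kn^2\,\opt_{\eps,\delta}(\X,n)^2$, the optimal squared error for the \emph{sum} of $n$ records. We first show that long pivots force $V$ to be large.

\begin{lemma}\label{lem:pivots}
Let $x_0,\dots,x_j\in\X$ and $a_i=x_i-x_0$. Suppose that for $1\le i\le j$ the vector $a_i$ is at distance at least $\rho$ from $\mathrm{span}(a_1,\dots,a_{i-1})$. If $jr\le n$ and $\delta\le\eps/30$, then $j\rho^2\le40V/r^2$.
\end{lemma}

\begin{proof}
Assume $\rho>0$, and let $\M'$ be any $(\eps,\delta)$-private mechanism on $\X$. Draw $\xi$ uniformly from $\{0,1\}^j$. The dataset $D_\xi$ has $j$ groups of $r$ entries. Group $i$ holds $x_i$ if $\xi_i=1$, and all remaining entries hold $x_0$. Let $A$ be the matrix with columns $a_i$ and let $y=\frac nr(\M'(D_\xi)-x_0)$. Then
\begin{equation}\label{eq:acc}
\E\|y-A\xi\|^2\le kn^2\,\err(\M',\X,n)^2/r^2 .
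\end{equation}

Fix all bits except $\xi_i$. Let a test guess $\xi_i$ from $y$, with error probabilities $q_0$ and $q_1$ under the two values. Since $er\delta<0.1$, Equation~\eqref{eq:group} gives $1-q_0\le eq_1+0.1$ and $1-q_1\le eq_0+0.1$. Hence $(q_0+q_1)/2\ge0.9/(1+e)>0.24$. The entropy of a bit with bias $q$ is at least $2\log2\cdot\min\{q,1-q\}$, so
\[
H(\xi\mid y)\ge\sum_{i=1}^jH(\xi_i\mid y,\xi_{-i})\ge0.33\,j .
\]

On the other hand, Gibbs' inequality gives, for every $\lambda>0$,
\[
H(\xi\mid y)\le\lambda\,\E\|y-A\xi\|^2+\E\log\sum_{\zeta\in\{0,1\}^j}e^{-\lambda\|y-A\zeta\|^2}.
\]
Let $e_1,\dots,e_j$ be the Gram--Schmidt orthonormalization of $a_1,\dots,a_j$. We have $\|y-A\zeta\|^2\ge\sum_i\ip{e_i}{y-A\zeta}^2$. The $i$th inner product depends only on $\zeta_i,\dots,\zeta_j$, and flipping $\zeta_i$ changes it by at least $\rho$. So its absolute value is at least $\rho/2$ for one of the two values of $\zeta_i$. Summing over $\zeta_1$, then $\zeta_2$, and so on bounds the sum by $(1+e^{-\lambda\rho^2/4})^j$. For $\lambda=8/\rho^2$ its logarithm is at most $0.13\,j$. Therefore $\E\|y-A\xi\|^2\ge j\rho^2/40$, and Equation~\eqref{eq:acc} finishes the proof.
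\end{proof}

Next we show that short pivots certify small width. For an orthogonal projection $P$, define
\[
w(P)=\E_{g\sim\mathcal N(0,I_k)}\max_{x\in\X}|\ip{g}{P(x-x_0)}| .
\]
The following lemma is proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:width}
For every orthogonal projection $P$, the following hold.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] $\|P(x-x_0)\|\le\sqrt{\pi/2}\,w(P)$ for all $x\in\X$.
\item[(b)] $w(P')\le w(P)$ if $P'$ is the orthogonal projection onto a subspace of the range of $P$.
\item[(c)] With probability at least $1/10$ over $g$, some $x\in\{\Orc(Pg),\Orc(-Pg)\}$ has $\|P(x-x_0)\|\ge w(P)/(4L)$.
\end{enumerate}
\end{lemma}

We now analyze the algorithm.

\paragraph{Privacy and efficiency.}
Steps 1--3 do not read the data, so we condition on their outcome. The $\Pi_t$ are mutually orthogonal projections that sum to the identity. Changing one record moves $\sum_{t:R_t>0}\mu_t/R_t$ by at most $2\sqrt{\ell+1}/N$. Adding $\kappa g/N$ to this vector is therefore $(\eps,\delta)$-private. Every $y_t$ is a function of the result, with $y_t=0$ when $R_t=0$. Steps 5--6 are post-processing.

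Each Frank--Wolfe step maximizes a linear function $\ip{v}{\cdot}$ over $K$, which takes the single call $\Orc(\Pi_\ell v)$. Since $m\le N$, there are $O(N\log N)$ calls in total.

\paragraph{The pivots are short.}
Let $B=40V/r^2$ if $n\ge k/\eps$, and $B=80NV/(nr^2)$ otherwise. We claim that for every outcome of Step 2,
\begin{equation}\label{eq:B}
j\rho_j^2\le B\qquad\text{for all }j\le m .
\end{equation}
Let $j_0=\lfloor n/r\rfloor\ge n/(2r)$. For $j\le j_0$, the claim follows from Lemma~\ref{lem:pivots}. Let $j>j_0$. If $n\ge k/\eps$, then $j>k$ and so $\rho_j=0$. Otherwise $j\rho_j^2\le(m/j_0)\,j_0\rho_{j_0}^2$, and $m/j_0\le2N/n$. This proves the claim. Lemma~\ref{lem:pivots} with $j=1$ also shows that $\Delta:=\max_{x\in\X}\|x-x_0\|$ satisfies $\Delta^2\le B$.

\paragraph{The error.}
Since $\Pi_t$ has rank at most $2^t$ for $t<\ell$, Equation~\eqref{eq:B} bounds the expected squared norm of the noise in $\sum_{t<\ell}y_t$ by
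\begin{equation}\label{eq:head}
\sum_{t<\ell}2^t\,\frac{\kappa^2R_t^2}{N^2}\le\frac{36\,\ell\,\kappa^2L^2B}{N^2}.
\end{equation}

Call Step 2 \emph{successful} if $\|P_j(x_j-x_0)\|\ge w(P_j)/(4L)$ for all $j\le m$. By Lemma~\ref{lem:width}(c), it fails with probability at most $m\cdot0.9^{30\log N}\le N^{-2}$.

Suppose that it succeeds. Part (b) gives $w(P_j)\le4L\rho_j$, and part (a) then gives $\|\Pi_t(x-x_0)\|\le R_t$ for all $x\in\X$ and all $t$. So Step 4 rescales nothing, and $\mu(D)=x_0+\sum_{t\le\ell}\mu_t$. Moreover $\mu_\ell\in K$, and $K$ has diameter at most $2R_\ell$.

For our objective, $N$ Frank--Wolfe steps come within $4\,\mathrm{diam}(K)^2/(N+2)$ of the minimum \cite[Theorem~1]{Jag13}. Hence $\|\hat u-y_\ell\|^2\le\|\mu_\ell-y_\ell\|^2+16R_\ell^2/N$, which rearranges to
\[
\|\hat u-\mu_\ell\|^2\le\frac{2\kappa R_\ell}{N}\ip{g}{\hat u-\mu_\ell}+\frac{16R_\ell^2}{N}.
\]
The inner product has expectation at most $2w(\Pi_\ell)\le\frac43R_\ell$. As $\kappa\ge4/\eps\ge4$, we obtain $\E\|\hat u-\mu_\ell\|^2\le7\kappa R_\ell^2/N$. If $m=2k$, then $2^\ell>k$ and $R_\ell=0$. Otherwise $2^\ell\ge N/(4r)\ge N/\kappa$, and Equation~\eqref{eq:B} gives $R_\ell^2\le36\kappa L^2B/N$. In both cases
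\begin{equation}\label{eq:tail}
\E\|\hat u-\mu_\ell\|^2\le252\,\kappa^2L^2B/N^2 .
\end{equation}

Suppose now that Step 2 fails. The bound \eqref{eq:head} still holds. Rescaling moves $\sum_{t<\ell}\mu_t$ by at most $\Delta$. The error in the last block is at most $2\Delta$, because $\hat u$ and $\Pi_\ell(\mu(D)-x_0)$ both lie in $K$. Failure therefore adds at most $5\Delta^2/N^2\le5B/N^2$ to the expected squared error.

Together with \eqref{eq:head} and \eqref{eq:tail}, this gives
\[
k\cdot\err(\M,\X,N)^2=O\!\left(\frac{(\ell+1)\kappa^2L^2B}{N^2}\right)=O\!\left(\frac{\log^2(2k)\log(1/\delta)\log(2U)\,B}{\eps^2N^2}\right).
\]
Substituting the values of $B$ and $V$ and using $\eps r\ge1/2$ proves both bounds. \hfill\qed

\section{An Impossibility Result for Oracle-Efficient Mechanisms}\label{sec:lower}

We now show that no efficient oracle mechanism can avoid losing a power of $\log|\X|$.

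\begin{theorem}\label{thm:lower}
There is an absolute constant $C\ge1$ such that the following holds for all $k\ge3$ and $\eta\in[k^{-1/2},1]$. There is a family $\F$ of workloads $\X\subseteq[-1,1]^k$, each of size at most $U=12^k$ and each equipped with an oracle, with two properties.
\begin{enumerate}
\item[(i)] For every $\X\in\F$ and every $n\ge C\log k/(\eps\eta^3)$, we have $\opt_{\eps,0}(\X,n)\le2\eta$.
\item[(ii)] Let $Q\ge1$, $\delta\le\eps/\sqrt k$, and
\[
\frac1\eps\le n\le\frac{\eta^2}{500\,\eps}\sqrt{\frac{k}{\log(kQ)}} .
\]
If an oracle mechanism $\M$ makes at most $Q$ calls on $n$ records and is $(\eps,\delta)$-private on every member of $\F$, then $\err(\M,\X,n)>1/32$ for some $\X\in\F$.
\end{enumerate}
\end{theorem}

Independent Gaussian noise achieves error $1/32$ on every workload of statistical queries with $O(\sqrt{k\log(1/\delta)}/\eps)$ records and no oracle calls. For constant $\eta$, polynomially many calls therefore save only logarithmic factors on $\F$, whereas knowing the workload brings the sample size down to $O(\log k/\eps)$.

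\begin{corollary}\label{cor:ratio}
Let $k\ge3$, $U=12^k$ and $\delta\le\eps/\sqrt k$. Suppose an $(a,b)$-competitive oracle mechanism makes at most $Q\ge1$ calls whenever it has at most $\sqrt k/\eps$ records. Then
\[
a^5\,b=\Omega\!\left(\frac{\sqrt{\log U}}{\log k\,\sqrt{\log(kQ)}}\right).
\]
\end{corollary}

\begin{proof}
Let $\eta=1/(64a)$. If $\eta<k^{-1/2}$, then $a>\sqrt k/64$ and we are done. Otherwise let $n=\lceil C\log k/(\eps\eta^3)\rceil$. By (i), the mechanism has error at most $2a\eta=1/32$ on all of $\F$ with $bn$ records. So $bn$ exceeds the upper limit in (ii), which gives the claim.
\end{proof}

We first explain the construction informally. The direct analogue of \cite{DP26} adds one random vector $z$ to a lopsided class and gives $z$ to every individual. This fails under approximate privacy, because a record shared by many individuals can simply be published. We instead plant many vectors $z_1,\dots,z_m\in\{\pm1\}^k$, drawn independently around a random mean $p$, and give each to only $r$ individuals. An accurate output must correlate with the deviations $z_i-p$. This does not by itself violate privacy, since the workload is public and contains every $z_i$. It does violate privacy if a mechanism that is not given $z_i$ cannot find it.

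The reason to expect this is shrinkage. Given the other rows, the conditional mean of $z_i$ is their average, pulled toward the origin by a fraction of about $2/m$. In a direction that favors the planted rows, some known row therefore beats $z_i$. In any other direction, the lopsided class beats it.

This reasoning works for directions whose weight is spread out. It fails for a direction with a few heavy coordinates, because $z_i$ may happen to match them better than every known row. We therefore surround each planted row with a \emph{cloud} of nearby records that can overwrite heavy coordinates. The cloud is designed so that its best value in any direction is an \emph{affine} function of its center, with coefficients truncated at the level that the lopsided class can absorb. Truncation controls the fluctuations of $z_i$, and affinity preserves the shrinkage argument.

\subsection{Formal Proof of Theorem~\ref{thm:lower}}

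Let $s=\lfloor\eta^2k\rfloor$, so that $\eta^2k/2\le s\le k$. Our lopsided class is
\[
S=\{\sigma\in\{-1,0,1\}^k:\ \sigma\text{ has at most $s$ nonzero coordinates}\}.
\]
For $z\in\{\pm1\}^k$ and $J\subseteq[k]$, let $z^J$ be $z$ with the signs in $J$ flipped. Define
\[
\cloud(z)=\Big\{z^J+2\big(1-\tfrac{|J|}{s}\big)\sigma:\ |J|\le s,\ \sigma\in S\Big\}.
\]
For a sequence $Z=(z_1,\dots,z_m)$ of sign vectors with $0\le m\le k$, let
\[
\Y_Z=4S\cup\bigcup_{i=1}^m\cloud(z_i)\qquad\text{and}\qquad\X_Z=\tfrac14\Y_Z .
\]
The family $\F$ consists of all the $\X_Z$. Each lies in $[-1,1]^k$, has at most $(k+1)6^k\le12^k$ elements, and contains $0$ and every $z_i/4$. The oracle $\Orc_Z$ returns $0$ on $v=0$, and otherwise returns the lexicographically first maximizer in $\X_Z$.

Every record is close to one of at most $k+1$ points, which makes these workloads easy. The next lemma is part (i) of the theorem, and is proved in Appendix~\ref{app:lower}.

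\begin{lemma}\label{lem:easy}
For every $\X_Z\in\F$ and $n\ge C\log k/(\eps\eta^3)$, we have $\opt_{\eps,0}(\X_Z,n)\le2\eta$.
\end{lemma}

For part (ii), we begin by computing what the oracle sees of a cloud.

\begin{lemma}\label{lem:cloud}
For every $v\ne0$ there are $\tau>0$, $G\in\R$ and $u\in[-1,1]^k$ such that
\[
h(4S,v)\ge G+\tau s\qquad\text{and}\qquad h(\cloud(z),v)=G+\tau\ip{u}{z}\quad\text{for all }z\in\{\pm1\}^k .
\]
\end{lemma}

\begin{proof}
Let $\tau$ be the average of the $s$ largest values among $|v_1|,\dots,|v_k|$, so that $h(S,v)=s\tau$. Set
\[
u=\clip(v/\tau)\qquad\text{and}\qquad G=2s\tau+\sum_{j}(|v_j|-\tau)_+ .
\]
Fewer than $s$ coordinates have $|v_j|>\tau$, so the last sum is at most $s\tau$. Hence $h(4S,v)=4s\tau\ge G+s\tau$.

For a fixed $J$, maximizing over $\sigma$ in the definition of the cloud gives
\[
\ip{v}{z^J}+2(s-|J|)\tau=\ip{v}{z}+2s\tau+2\sum_{j\in J}(-v_jz_j-\tau).
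\]
This is largest for $J=\{j:-v_jz_j>\tau\}$, which has fewer than $s$ elements and so is allowed. Thus
\[
h(\cloud(z),v)=2s\tau+\sum_j\big[v_jz_j+2(-v_jz_j-\tau)_+\big].
\]
It remains to check that the $j$th bracket equals $(|v_j|-\tau)_++\tau u_jz_j$. If $|v_j|\le\tau$, both expressions equal $v_jz_j$. If $v_jz_j>\tau$, both equal $|v_j|$. If $v_jz_j<-\tau$, both equal $|v_j|-2\tau$.
\end{proof}

We draw the rows as follows. Let $p$ be uniform on $[-1,1]^k$. Given $p$, the rows $z_1,z_2,\dots\in\{\pm1\}^k$ are independent, have independent coordinates, and have mean $p$. By Laplace's rule of succession,
\begin{equation}\label{eq:laplace}
\E[p\mid z_1,\dots,z_t]=\frac{z_1+\dots+z_t}{t+2}.
\end{equation}
Given $z_1,\dots,z_t$, the row $z_{t+1}$ has independent coordinates, and its mean is also \eqref{eq:laplace}.

Say that $v$ \emph{exposes} $z$ over $Z$ if $v\ne0$ and $h(\cloud(z),v)\ge h(\Y_Z,v)$. If $v$ does not expose $z$ over $Z$, then adding $z$ to $Z$ does not change the oracle's answer on $v$. Indeed, either $v=0$ or the set of maximizers is unchanged.

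\begin{lemma}\label{lem:fixed}
Condition on $Z=(z_1,\dots,z_t)$ and fix $v\in\R^k$. The probability that $v$ exposes $z_{t+1}$ over $Z$ is at most
\[
\exp\left(-\frac{2s^2}{k(t+2)^2}\right).
\]
\end{lemma}

\begin{proof}
Assume $v\neq0$, and take $\tau,G,u$ from Lemma~\ref{lem:cloud}. Let $W=\max\{s,\ip{u}{z_1},\dots,\ip{u}{z_t}\}$. Then $h(\Y_Z,v)\ge G+\tau W$, so exposure implies $\ip{u}{z_{t+1}}\ge W$. By Equation~\eqref{eq:laplace},
\[
\E\big[\ip{u}{z_{t+1}}\,\big|\,Z\big]\le\frac{t}{t+2}\,W\le W-\frac{2s}{t+2}.
\]
The inner product is a sum of $k$ conditionally independent terms in $[-1,1]$. By Hoeffding's inequality, it exceeds its mean by at least $x$ with probability at most $e^{-x^2/(2k)}$. Take $x=2s/(t+2)$.
\end{proof}

Now let $\M$, $n$, $Q$ and $\delta$ be as in part (ii), and suppose for contradiction that $\err(\M,\X,n)\le1/32$ for all $\X\in\F$. Let $m=\lfloor n/r\rfloor\ge1$. Then $n/2\le mr\le n$, and
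\begin{equation}\label{eq:m}
m+2\le3m\le6\eps n\le\frac{\eta^2}{80}\sqrt{\frac{k}{\log(kQ)}}\le\frac{\sqrt k}{80}.
\end{equation}
Draw $p$ and $Z=(z_1,\dots,z_m)$ as above, and let $\bar z$ be the average of the rows. Let $D$ consist of $r$ copies of each $z_i/4$, padded with zeros to length $n$. Let $D_i$ be $D$ with its $i$th group of $r$ entries replaced by zeros. All of these are datasets over $\X_Z$, and $\mu(D)=\frac{mr}{4n}\bar z$. For an output $y$, define
\[
\theta(y)=\clip\Big(\frac{4n}{mr}\,y\Big)\qquad\text{and}\qquad T_i(y)=\ip{\theta(y)}{z_i-p}\in[-2k,2k].
\]
Let $Y$ and $Y_i$ be the outputs of $\M$ on $D$ and on $D_i$, both with the oracle $\Orc_Z$.

We first show that the score of a removed row is small, even though that row is still in the workload.

\begin{lemma}\label{lem:sound}
For every $i\in[m]$, we have $\E\,T_i(Y_i)_+\le\sqrt k+2$.
\end{lemma}

\begin{proof}
Let $Z_{-i}$ be $Z$ without its $i$th row. Let $Y_i'$ be the output of $\M$ on $D_i$ with the oracle $\Orc_{Z_{-i}}$, using the same coins as for $Y_i$. This run is determined by $Z_{-i}$ and the coins. Given $p$, the output $Y_i'$ is therefore independent of $z_i$. The coordinates of $z_i-p$ are then independent and centered, with variance at most one. Hence $\E\,T_i(Y_i')^2\le k$, and so $\E\,T_i(Y_i')_+\le\sqrt k$.

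Now condition only on $Z_{-i}$ and the coins. This fixes the at most $Q$ calls made in the run that produces $Y_i'$. If none of them exposes $z_i$ over $Z_{-i}$, then by induction on the calls the run with $\Orc_Z$ is identical, and $Y_i=Y_i'$. The rows are exchangeable, so Lemma~\ref{lem:fixed} applies with $t=m-1$. With a union bound, it gives
\[
\PP[Y_i\ne Y_i']\le Q\exp\left(-\frac{2s^2}{k(m+1)^2}\right)\le Qe^{-\log(kQ)}=\frac1k ,
\]
where we used $s\ge\eta^2k/2$ and Equation~\eqref{eq:m}. Since $T_i\le2k$, the lemma follows.
\end{proof}

The shrinkage that hid the removed row also forces the scores of the present rows to be large. This is the usual fingerprinting inequality \cite{DSSUV15,BSU17}, in the form we need.

\begin{lemma}\label{lem:complete}
We have $\displaystyle\frac1m\sum_{i=1}^m\E\,T_i(Y)\ge\frac{k}{4(m+2)}$.
\end{lemma}

\begin{proof}
Both $D$ and $\Orc_Z$ are functions of $Z$, so $Y$ is independent of $p$ given $Z$. By Equation~\eqref{eq:laplace},
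\[
\frac1m\sum_{i=1}^m\E\,T_i(Y)=\E\ip{\theta(Y)}{\bar z-p}=\frac{2}{m+2}\,\E\ip{\theta(Y)}{\bar z}.
\]
Clipping does not increase the distance to $\bar z\in[-1,1]^k$, and $4n/(mr)\le8$. The accuracy assumption thus gives $\E\|\theta(Y)-\bar z\|^2\le64k/32^2=k/16$. By Jensen's inequality, $\E\|\bar z\|^2\ge\E\|p\|^2=k/3$. Therefore
\[
\E\ip{\theta(Y)}{\bar z}\ge\tfrac12\big(\E\|\bar z\|^2-\E\|\theta(Y)-\bar z\|^2\big)\ge k/8 .\qedhere
\]
\end{proof}

To finish, condition on $p$ and $Z$. The workload and its oracle are now fixed, and $D$ and $D_i$ differ in at most $r$ entries. Apply Equation~\eqref{eq:group} to $\varphi=(T_i)_+$ with $H=2k$, and then average over $p$ and $Z$. Using Lemma~\ref{lem:sound} and $r\delta\le1/\sqrt k$, we get
\[
\E\,T_i(Y)\le e(\sqrt k+2)+2e\,kr\delta\le5e\sqrt k\le14\sqrt k\qquad\text{for every }i .
\]
Lemma~\ref{lem:complete} now gives $m+2\ge\sqrt k/56$, which contradicts Equation~\eqref{eq:m}. \hfill\qed

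\section{AI Disclosure}
This paper, including its proofs, was produced by an AI model. It has not been checked by a human referee.

\appendix

\section{Missing Proof from Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:width}}
Let $F(g)=\max_{x\in\X}|\ip{g}{P(x-x_0)}|$ and $w=w(P)=\E F(g)$. For every $x\in\X$,
\[
w\ge\E|\ip{g}{P(x-x_0)}|=\sqrt{2/\pi}\,\|P(x-x_0)\|,
\]
which is (a). For (b), note that $P'g=\E[Pg\mid P'g]$, and apply Jensen's inequality to the convex function $v\mapsto\max_x|\ip{v}{x-x_0}|$.

For (c) we may assume $w>0$. By (a), $F$ is Lipschitz with constant $\sqrt{\pi/2}\,w$. The Gaussian Poincar\'e inequality gives $\E F^2\le(1+\pi/2)w^2$, and the Paley--Zygmund inequality gives
\[
\PP[F(g)\ge w/4]\ge\frac{(3/4)^2}{1+\pi/2}>\frac15 .
\]
By a union bound, except with probability $2Ue^{-L^2/2}=1/10$, every $x\in\X$ satisfies
\[
|\ip{g}{P(x-x_0)}|\le L\|P(x-x_0)\| .
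\]
Both events hold with probability at least $1/10$. The maximum defining $F(g)$ is attained at $\Orc(Pg)$ or at $\Orc(-Pg)$. That record $x$ satisfies $L\|P(x-x_0)\|\ge F(g)\ge w/4$. \hfill\qed

\section{Missing Proof from Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:easy}}
We apply the small-database mechanism of \cite{BLR08} to a cover. Call $0,z_1/4,\dots,z_m/4$ the \emph{centers}. Every element of $4S$ has norm at most $4\sqrt s$, and every element of $\cloud(z)$ is within $2\sqrt s+2\sqrt s$ of $z$. Hence every record of $\X_Z$ is within $\sqrt s\le\eta\sqrt k$ of a center. For any dataset $D$, the mean $\mu(D)$ is then within $\eta\sqrt k$ of a convex combination $\nu$ of the centers.

Let $q=\lceil\eta^{-2}\rceil$, and let $\mathcal A$ be the set of averages of $q$ centers, with repetition allowed. Then $|\mathcal A|\le(k+1)^q$. The centers have norm at most $\sqrt k/4$. So the average of $q$ independent centers, drawn with the weights of $\nu$, has expected squared distance at most $k/(16q)$ from $\nu$. Some $y\in\mathcal A$ therefore has loss
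\[
\lambda(y):=\|y-\mu(D)\|/\sqrt k\le5\eta/4 .
\]

Changing one record changes $\lambda(y)$ by at most $2/n$. The exponential mechanism \cite{MT07}, which outputs $y\in\mathcal A$ with probability proportional to $e^{-\eps n\lambda(y)/4}$, is thus $(\eps,0)$-private. For all $t\ge0$ its output satisfies
\[
\PP\Big[\lambda(y)>\tfrac54\eta+\tfrac{4}{\eps n}(\log|\mathcal A|+t)\Big]\le e^{-t}.
\]
A standard exponential variable has second moment $2$, so the error is at most
\[
\frac54\eta+\frac{4}{\eps n}\big(q\log(k+1)+\sqrt2\big).
\]
This is at most $2\eta$ when $n\ge C\log k/(\eps\eta^3)$ for a large enough absolute constant $C$. \hfill\qed

\end{document}
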